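# The Number of Stationary Distributions in a Regime Switching Cobb–Douglas Growth Model with Risk Sensitive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal growth with risk sensitive preferences, Cobb–Douglas production, multiplicative i.i.d. shocks and finitely many Markov regimes. A stationary distribution with positive income is known to exist. We show that the number $N$ of ergodic ones is finite, and we study how large it can be as the concave utility function varies. Let $M$ be the ratio of net capital income to wages in the deterministic steady state. With one regime, the largest value of $N$ over all admissible utilities and shock distributions is exactly $\lceil M\rceil$. With a common capital exponent and positive transition probabilities, uniqueness holds for all utilities, productivities and shock distributions if and only if $M\le1$. Neither hypothesis can be dropped. We construct fixed four-regime economies with a constant shock in which $N$ is unbounded as the utility varies. In one family the transition probabilities are positive and the exponents differ arbitrarily little. In the other the exponent $\omega$ is common and some transitions are impossible; this family requires $\beta(1+\omega)\ge1$, where $\beta$ is the discount factor.

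**Key words:** Regime switching, Growth models, Risk sensitive preferences, Stationary distributions, Poverty traps

**AMSC:** 91B62, 91B70, 60J05, 90C40

## 1. Introduction

In the stochastic growth model of Brock and Mirman [5], concavity makes the long run independent of initial wealth: the optimal income process has a single non-trivial stationary distribution. Versions of this result for Markov productivity shocks appear in [6], [11] and [8]. All of them concern an expected utility maximizer. We ask how much of the conclusion survives when the agent has the risk sensitive preferences of Hansen and Sargent [10].

The growth model with these preferences is due to Bäuerle and Jaśkiewicz [2], and its regime switching extension to Goswami, Rana and Siu [9]. Both papers prove that a non-trivial stationary distribution exists. The abstract of [9] also mentions uniqueness, but its Theorem 6.3 asserts only existence. Ma, Stachurski and Wu [14] obtain uniqueness in a risk sensitive income fluctuation problem by means of a binding borrowing constraint, which has no counterpart here. The general criterion of [13] reduces global stability to a contractivity property, which must then be verified in each model. Multiple steady states are known to arise under recursive utility with variable impatience [3, 12]. That mechanism is absent here, since risk sensitive preferences rank deterministic streams by their discounted sums. We know of no earlier count of the stationary distributions of this model.

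We work with the Cobb–Douglas family of [9, Section 7], extended to allow productivity levels and partial depreciation. We first prove that the number $N$ of ergodic distributions with positive income is finite. For a capital exponent $\omega$, a depreciation rate $\delta$ and a rate of time preference $r=1/\beta-1$, put

$$M=\frac{\omega}{1-\omega}\cdot\frac{r}{r+\delta}.\tag{1.1}$$

With one regime we show that $N\le\lceil M\rceil$. For every choice of $\beta,\omega,\delta$ and of the risk sensitivity, this bound is attained by some analytic utility and arbitrarily small shocks. With several regimes that share one exponent and have positive transition probabilities, $M\le1$ remains the exact condition for uniqueness under all utilities, productivities and shock distributions. Under full depreciation the condition reads $\omega\le1/(2-\beta)$.

More general regime switching removes every bound. We construct economies with four regimes and a constant shock in which each value of $N$ is exceeded for some utility. This can be done with positive transition probabilities and exponents arbitrarily close to any given $\omega$. If $\beta(1+\omega)\ge1$, it can also be done with a common exponent, arbitrarily small productivity differences and an irreducible aperiodic chain. Hence the existence theorem of [9] cannot be strengthened to uniqueness, nor to any bound on $N$ that is free of the utility function. Our examples use bounded shocks, which is necessary, and specially constructed utilities.

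The upper bounds start from the idea of [5] of comparing the Euler equations at the top of a poor invariant set and at the bottom of a rich one. Under risk sensitivity these two equations involve different worst-case measures. A rich agent may be less pessimistic, and so may expect the same return from a larger stock. What limits this effect is that consumption must also rise from one invariant set to the next, and the main step is to turn this requirement into a sharp inequality. For the lower bounds we choose the optimal plans first and the utility afterwards, in the spirit of Afriat [1] and of Boldrin and Montrucchio [4].

Section 2 sets out the model. Finiteness is proved in Section 3 and the upper bounds in Section 4. Section 5 shows that the one-regime bound is attained. Section 6 contains the regime switching constructions, and Section 7 a numerical example. Section 8 concludes, and two technical points are treated in the Appendix.

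## 2. The Growth Model and the Optimization Problem

At date $k$ the agent observes an income $x_k$ and a regime $\theta_k$, invests $y_k\in[0,x_k]$ and consumes the remainder. The next income is $x_{k+1}=f(\theta_k,y_k,\xi_k)$, where

$$f(\theta,y,z)=A(\theta)\,z\,y^{\omega(\theta)}+(1-\delta)y,\qquad A(\theta)>0,\quad\omega(\theta)\in(0,1),\quad\delta\in(0,1].$$

The regimes form a Markov chain on a finite set $\mathcal S$ with transition matrix $p$. The shocks $\xi_k$ are i.i.d. with law $\nu$ and are independent of the regimes. We fix $\beta\in(0,1)$ and $\gamma>0$, and we assume the following throughout.

**(U)** The utility $u:[0,\infty)\to[0,\infty)$ is continuous, increasing, strictly concave and continuously differentiable on $(0,\infty)$, with $u(0)=0$ and $u'(0+)=\infty$. We call such a $u$ *admissible*.

**(D)** The matrix $p$ is irreducible, and $\nu$ is a probability measure on $(0,\infty)$ with $\int(z+z^{-1})\,\nu(dz)<\infty$.

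For a function $v$ of income and regime, let

$$\widehat v(y,\theta)=-\frac1\gamma\ln\sum_{\theta'}p_{\theta\theta'}\int e^{-\gamma v(f(\theta,y,z),\theta')}\,\nu(dz).$$

The agent's value function solves

$$V(x,\theta)=\max_{0\le y\le x}\big\{u(x-y)+\beta\widehat V(y,\theta)\big\}.\tag{2.1}$$

Primes on $V$ and $f$ denote derivatives in income and investment respectively. Conditions (U) and (D) imply all the hypotheses of [9]; see the Appendix. We may therefore use the following result.

**Theorem 2.1** ([9, Theorems 4.1, 5.1, 6.3 and Lemmas 5.3, 5.4]).

(a) *Equation (2.1) has a unique solution $V$ that is non-negative, continuous, non-decreasing, concave and of at most linear growth in $x$. The maximizer $\phi(x,\theta)$ is unique and is an optimal policy. Both $\phi$ and $c(x,\theta)=x-\phi(x,\theta)$ are continuous and strictly increasing in $x$, and positive for $x>0$.*

(b) *For $x>0$ we have $V'(x,\theta)=u'(c(x,\theta))$. With $y=\phi(x,\theta)$,*

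$$V'(x,\theta)=\beta\sum_{\theta'}\int V'(f(\theta,y,z),\theta')\,f'(\theta,y,z)\,q(dz,\theta'),\tag{2.2}$$

*where $q$ is the probability measure proportional to $e^{-\gamma V(f(\theta,y,z),\theta')}p_{\theta\theta'}\nu(dz)$.*

(c) *The optimal chain $(x_k,\theta_k)$ has a stationary distribution on $E=(0,\infty)\times\mathcal S$.*

We denote by $N$ the number of ergodic stationary distributions on $E$. Every stationary distribution on $E$ is a mixture of ergodic ones. Hence $N\ge1$, and $N=1$ is equivalent to uniqueness.

When the regimes have a common exponent $\omega$, we write

$$F(\zeta,y)=\zeta y^\omega+(1-\delta)y,\qquad C(\zeta,y)=\zeta y^\omega-\delta y,\qquad y^*(\zeta)=\Big(\frac{\omega\zeta}{r+\delta}\Big)^{1/(1-\omega)}.$$

Thus $y^*(\zeta)$ is the deterministic steady state for productivity $\zeta$, determined by $\beta\,\partial_yF=1$. At this point $M$ equals the net capital income $ry^*$ divided by the wage bill $(1-\omega)\zeta(y^*)^\omega$.

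## 3. Finiteness of the Number of Ergodic Distributions

The result of this section allows arbitrary exponents and any irreducible chain.

**Theorem 3.1.** *Under (U) and (D), $N$ is finite.*

We begin with two lemmas. The first is an order property of a kind familiar for monotone recursions [7, 11]. Supports are taken in $E$. For an ergodic $\mu$, let $I_\mu(\theta)\subset[0,\infty]$ be the smallest closed interval carrying $\mu(\cdot\times\{\theta\})$. This measure is non-zero because $p$ is irreducible.

**Lemma 3.2.**

(i) *The ergodic distributions can be totally ordered so that $\mu<\mu'$ implies $\max I_\mu(\theta)\le\min I_{\mu'}(\theta)$ for all $\theta$. These two intervals never reduce to the same single point.*

(ii) *If $(x,\theta)\in\operatorname{supp}\mu$, $z\in\operatorname{supp}\nu$ and $p_{\theta\theta'}>0$, then $(f(\theta,\phi(x,\theta),z),\theta')\in\operatorname{supp}\mu$.*

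(iii) *If $N\ge2$, then $\operatorname{supp}\nu$ is a compact subset of $(0,\infty)$.*

*Proof.* (i) Consider the indicators of the sets $(t,\infty)\times\{\theta'\}$ with $t\ge0$ rational. Their integrals determine a measure on $E$. Let $B_\mu(\theta)$ be the set of $x$ such that, starting from $(x,\theta)$, the time average of each indicator converges almost surely to its $\mu$-integral. By the ergodic theorem, $B_\mu(\theta)$ carries $\mu(\cdot\times\{\theta\})$.

Two income paths driven by the same regimes and shocks keep their initial order. Hence $B_\mu(\theta)$ is an interval. For $\mu\ne\mu'$ the intervals $B_\mu(\theta)$ and $B_{\mu'}(\theta)$ are disjoint. If the first lies to the left of the second, then every indicator has $\mu$-integral at most its $\mu'$-integral. The opposite order in another regime would give $\mu=\mu'$. This proves (i).

(ii) This follows from stationarity and the continuity of $f$ and $\phi$.

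(iii) Let $\mu<\mu'$. The support of $\mu$ is bounded, so (ii) shows that $\operatorname{supp}\nu$ is bounded. The support of $\mu'$ contains a point $(a,\theta)$ of smallest income $a>0$. If $\operatorname{supp}\nu$ accumulated at zero, (ii) would give incomes in that support tending to $(1-\delta)\phi(a,\theta)<a$. ∎

When $\operatorname{supp}\nu$ is compact, we write $z_-$ and $z_+$ for its smallest and largest points.

**Lemma 3.3.** *Let $N\ge2$ and let $\mu$ be ergodic. If $c$ attains its maximum over $\operatorname{supp}\mu$ at $(x,\theta)$, then $\beta f'(\theta,\phi(x,\theta),z_-)\le1$. If $c$ attains its minimum there, then $\beta f'(\theta,\phi(x,\theta),z_+)\ge1$.*

*Proof.* In the first case, Lemma 3.2(ii) and $V'=u'(c)$ show that $V'$ at every successor state is at least $V'(x,\theta)$. Insert this in (2.2) and use that $f'$ increases in $z$. The second case is symmetric. ∎

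*Proof of Theorem 3.1.* Suppose that $N=\infty$. Then there is a strictly monotone sequence $(\mu_n)$ of ergodic distributions. For $n\ge2$, $\mu_n$ lies between two others, so its support is compact in $E$.

By stationarity, the largest income $b$ in this support satisfies $b\le\max_\theta f(\theta,b,z_+)$. Hence the supports are uniformly bounded. By Lemma 3.3, each support also contains an income exceeding a positive constant that does not depend on $n$. The ordered intervals $I_{\mu_n}(\theta)$ therefore shrink to points $\bar x_\theta$, not all zero. Moreover $\bar x_\theta\notin I_{\mu_n}(\theta)$, since otherwise the next two intervals would both equal $\{\bar x_\theta\}$.

Put $\bar y_\theta=\phi(\bar x_\theta,\theta)$. Passing to the limit in Lemma 3.2(ii) gives

$$f(\theta,\bar y_\theta,z)=\bar x_{\theta'}\qquad\text{whenever }p_{\theta\theta'}>0\text{ and }z\in\operatorname{supp}\nu.$$

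By irreducibility every $\bar x_\theta$ is positive, and so $\nu$ is concentrated at one point $z$. Let $s_\theta=V'(\bar x_\theta,\theta)$ and

$$H_\theta(y)=\beta f'(\theta,y,z)\,\frac{\sum_{\theta'}p_{\theta\theta'}\,e^{-\gamma V(f(\theta,y,z),\theta')}\,s_{\theta'}}{\sum_{\theta'}p_{\theta\theta'}\,e^{-\gamma V(f(\theta,y,z),\theta')}}.$$

This function is continuously differentiable, and $H_\theta(\bar y_\theta)=s_\theta$ by (2.2). With $q$ the worst-case law of $\theta'$ at $\bar y_\theta$, we have

$$H_\theta'(\bar y_\theta)=\beta f''\,\mathbb E_q[s_{\theta'}]-\beta\gamma(f')^2\operatorname{Var}_q(s_{\theta'})<0.\tag{3.1}$$

Assume that $(\mu_n)$ decreases. Let $\Lambda$ be the maximum of $V'(x,\theta)/s_\theta$ over $\operatorname{supp}\mu_n$, attained at $(x,\theta)$, and let $y=\phi(x,\theta)$. Then $y>\bar y_\theta$. Equation (2.2) and Lemma 3.2(ii) give $\Lambda s_\theta\le\Lambda H_\theta(y)$, that is, $H_\theta(y)\ge H_\theta(\bar y_\theta)$. For large $n$ this contradicts (3.1).

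If $(\mu_n)$ increases, the minimum of the same ratio gives $y<\bar y_\theta$ and $H_\theta(y)\le H_\theta(\bar y_\theta)$. This again contradicts (3.1). ∎

## 4. Upper Bounds for a Common Capital Exponent

The bounds of this section hold for all $u$, $\gamma$, $\nu$ and $A(\cdot)$.

**Theorem 4.1.** *Assume that $\omega(\theta)=\omega$ for all $\theta$ and that every entry of $p$ is positive. Let $M$ be given by (1.1).*

(a) *If $M\le1$, then $N=1$.*

(b) *If there is one regime, then $N\le\lceil M\rceil$.*

(c) *If $\delta=1$, then $N\le\max\{1,\,2\omega/(1-\omega)\}$.*

The constant $M$ enters through the following lemma.

**Lemma 4.2.** *Let $0<\zeta_1<\zeta_2$ and $n\ge1$. Suppose that $y^*(\zeta_1)\le t_0\le\dots\le t_n\le y^*(\zeta_2)$ and*

$$C(\zeta_2,t_{j-1})\le C(\zeta_1,t_j),\qquad j=1,\dots,n.$$

*Then $n<M$.*

*Proof.* Put $m=\omega/(1-\omega)$, $\rho=\delta/(r+\delta)$ and $L=\ln(\zeta_2/\zeta_1)$, so that $M=m(1-\rho)$. Write $t_j=y^*(\zeta_1e^{\ell_j})$ with $0\le\ell_0\le\dots\le\ell_n\le L$. After division by $\zeta_1y^*(\zeta_1)^\omega$, the hypothesis becomes

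$$(e^L-1)\,e^{m\ell_{j-1}}\le\int_{\ell_{j-1}}^{\ell_j}m e^{m\ell}(1-\rho e^\ell)\,d\ell.\tag{4.1}$$

The left side is positive. Hence $\ell_{j-1}<\ell_j$ and $\ell_{j-1}<L^*:=\ln(1/\rho)$ for every $j$. If $L>L^*$, replace $L$ by $L^*$ and $\ell_n$ by $\min\{\ell_n,L^*\}$. This preserves (4.1), so we may assume that $\rho e^L\le1$.

Let $d_j=\ell_j-\ell_{j-1}$, and let $B_j\in(0,1)$ be the average of $1-\rho e^\ell$ over $[\ell_{j-1},\ell_j]$. The two factors of the integrand in (4.1) are monotone in opposite directions. Chebyshev's integral inequality therefore gives

$$e^L-1\le B_j\,(e^{md_j}-1).$$

In particular, $md_j>L$. The function $\psi(t)=1/t-1/(e^t-1)$ is positive on $(0,\infty)$. It is strictly decreasing, because $\psi'(t)=(2\sinh(t/2))^{-2}-t^{-2}<0$. Consequently

$$\frac1{md_j}=\psi(md_j)+\frac1{e^{md_j}-1}<\psi(L)+\frac{B_j}{e^L-1},$$

which we rewrite as

$$1<m\int_{\ell_{j-1}}^{\ell_j}\Big(\psi(L)+\frac{1-\rho e^\ell}{e^L-1}\Big)\,d\ell.$$

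The integrand is positive on $[0,L]$, and its integral over $[0,L]$ is exactly $1-\rho$. Summing over $j$ gives $n<m(1-\rho)=M$. ∎

*Proof of Theorem 4.1.* We may assume that $N\ge2$. Put $\zeta_-=z_-\min A$ and $\zeta_+=z_+\max A$.

If $\zeta_-=\zeta_+$, then $V$ and $\phi$ do not depend on $\theta$, and income follows an increasing deterministic map. A stationary law of such a map is carried by its fixed points. By (2.2), investment at a positive fixed point equals $y^*(\zeta_-)$, so there is at most one such point. This contradicts $N\ge2$. Hence $\zeta_-<\zeta_+$.

Let $\mu_1<\dots<\mu_N$ be the ergodic distributions. Since $p$ is positive, stationarity shows that the measures $\mu_i(\cdot\times\{\theta\})$, $\theta\in\mathcal S$, have the same null sets. Thus $I_{\mu_i}(\theta)=[a_i,b_i]$ does not depend on $\theta$, and $0<b_i\le a_{i+1}<\infty$ for $i<N$.

For $i<N$, let $\theta_i$ minimize $\phi(b_i,\cdot)$, and call the minimum $\underline y_i$. For $i>1$, let $\theta^i$ maximize $\phi(a_i,\cdot)$, and call the maximum $\overline y_i$. On $\operatorname{supp}\mu_i$, consumption is largest at $(b_i,\theta_i)$ and smallest at $(a_i,\theta^i)$. Lemmas 3.3 and 3.2(ii) give

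$$\underline y_i\ge y^*(A(\theta_i)z_-),\qquad\overline y_i\le y^*(A(\theta^i)z_+),\tag{4.2}$$

$$b_i\ge F(\zeta_+,\underline y_i),\qquad a_i\le F(\zeta_-,\overline y_i).\tag{4.3}$$

**Part (a).** We show that $N\ge2$ forces $M>1$. Set

$$\zeta_1=A(\theta_1)z_-,\qquad\zeta_2=A(\theta^2)z_+,\qquad t_0=\underline y_1,\qquad t_1=\phi(a_2,\theta_1).$$

Then $y^*(\zeta_1)\le t_0\le t_1\le\overline y_2\le y^*(\zeta_2)$. If $\zeta_1=\zeta_2$, then $\underline y_1=\overline y_2$, and (4.3) contradicts $b_1\le a_2$. So $\zeta_1<\zeta_2$.

We have $b_1\ge F(\zeta_2,t_0)$ by (4.3), and $a_2\le F(\zeta_1,t_1)$ by Lemma 3.2(ii). Therefore

$$C(\zeta_2,t_0)\le c(b_1,\theta_1)\le c(a_2,\theta_1)\le C(\zeta_1,t_1).$$

Lemma 4.2 with $n=1$ gives $M>1$.

**Part (b).** We drop $\theta$ from the notation. Let $t_0=\phi(b_1)$ and $t_j=\phi(a_{j+1})$ for $1\le j\le N-1$. By (4.2), this non-decreasing sequence lies in $[y^*(\zeta_-),y^*(\zeta_+)]$. The function $C(\zeta_+,\cdot)$ increases on that interval, and $t_{j-1}\le\phi(b_j)\le t_j$. Using (4.3), we obtain

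$$C(\zeta_+,t_{j-1})\le C(\zeta_+,\phi(b_j))\le c(b_j)\le c(a_{j+1})\le C(\zeta_-,t_j).$$

Lemma 4.2 gives $N-1<M$, that is, $N\le\lceil M\rceil$.

**Part (c).** Let $R=\zeta_+/\zeta_->1$ and $m=\omega/(1-\omega)$. Fix $1<i<N$ and put $W=b_i/a_i$. Lemma 3.2(ii) and the monotonicity of $\phi$ give

$$a_i\le A(\theta_i)z_-\,\underline y_i^{\,\omega},\qquad b_i\ge A(\theta^i)z_+\,\overline y_i^{\,\omega}.$$

Together with (4.3), these yield $A(\theta_i)z_-\ge\zeta_+/W$ and $A(\theta^i)z_+\le\zeta_-W$. Since $y^*(\zeta)^\omega$ is proportional to $\zeta^m$, (4.2) and (4.3) imply

$$W\ge R\,(\underline y_i/\overline y_i)^\omega\ge R\,(R/W^2)^m.$$

Hence $W\ge R^{1/2}$. Multiplying over $1<i<N$ and using (4.2) and (4.3) once more, we get

$$R^{(N-2)/2}\le a_N/b_1\le R^{-1}(\overline y_N/\underline y_1)^\omega\le R^{m-1}.$$

Thus $N\le2m$. ∎

## 5. Attainment of the Bound

**Theorem 5.1.** *Let there be one regime, and fix $\beta,\gamma,\delta,\omega$ and $A$. There are an admissible utility, real analytic on $(0,\infty)$, and a shock distribution for which $N=\lceil M\rceil$. The distribution may be chosen with two atoms or with a smooth density, and with support in any prescribed neighbourhood of $1$.*

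If $A(\cdot)$ and $\omega(\cdot)$ are constant, the regimes play no role. The theorem therefore also shows that, for every positive matrix $p$, the condition $M\le1$ in Theorem 4.1(a) cannot be weakened.

The following construction allows any number of regimes and will be used again in Section 6. Let $\nu$ have finite support. A *plan* is a vector $(y_\theta)\in(0,\infty)^{\mathcal S}$ of investments. Its set of states is

$$X=\{(f(\theta,y_\theta,z),\theta'):\ z\in\operatorname{supp}\nu,\ p_{\theta\theta'}>0\}.$$

Let $\tilde u$ be increasing, concave and piecewise affine on a compact interval $J\subset(0,\infty)$. We say that $(J,\tilde u)$ *supports* the plan if there are numbers $s_\theta>0$ and a function $v:X\to\mathbb R$ with the following properties.

**(P1)** For $(x,\theta)\in X$, the point $x-y_\theta$ is interior to $J$, and $\tilde u$ is affine with slope $s_\theta$ near it.

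**(P2)** For $(x,\theta)\in X$, we have $v(x,\theta)=\tilde u(x-y_\theta)+\beta\widehat v(y_\theta,\theta)$.

**(P3)** For each $\theta$, we have $s_\theta=\beta\sum_{z,\theta'}q_\theta(z,\theta')\,s_{\theta'}f'(\theta,y_\theta,z)$. Here $q_\theta$ is the probability vector proportional to $e^{-\gamma v(f(\theta,y_\theta,z),\theta')}p_{\theta\theta'}\nu(\{z\})$.

**Lemma 5.2.** *Suppose that $n$ plans are supported by pairs $(J_i,u_i)$. Suppose that $J_{i+1}$ lies strictly to the right of $J_i$, and that no slope of $u_{i+1}$ exceeds any slope of $u_i$. Then $N\ge n$ for some admissible utility that is real analytic on $(0,\infty)$. With the same utility, $N\ge n$ for every shock distribution that is weakly close enough to $\nu$ and has support close enough to $\operatorname{supp}\nu$.*

*Proof.* Choose a positive non-increasing step function on $(0,\infty)$, with finitely many values, that agrees with $u_i'$ on $J_i$. Let $u_0$ be its integral from zero. Then $u_0-u_i$ is constant on $J_i$. Adding a constant to $u_i$ adds a constant to $v$ and leaves $q_\theta$ unchanged. Hence (P1)–(P3) hold for each plan with $u_0$ in place of $u_i$.

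Take $\bar x$ larger than all incomes occurring in the plans, and so large that $f(\theta,\bar x,z_++1)\le\bar x$ for all $\theta$. The Bellman operator for $(u_0,\nu)$ is monotone, and adding a constant to its argument adds $\beta$ times that constant to its value. It is therefore a contraction on the continuous functions on $[0,\bar x]\times\mathcal S$. Let $V_0$ be its fixed point.

Fix one of the plans and put

$$\Delta=\max\{V_0(x',\theta)-v(x,\theta)-s_\theta(x'-x):\ (x,\theta)\in X,\ x'\in[0,\bar x]\}.$$

For $y\in[0,\bar x]$, Jensen's inequality gives

$$\widehat V_0(y,\theta)-\widehat v(y_\theta,\theta)\le\sum_{z,\theta'}q_\theta(z,\theta')\big[V_0(f(\theta,y,z),\theta')-v(f(\theta,y_\theta,z),\theta')\big].$$

The definition of $\Delta$, the strict concavity of $f$ and (P3) now yield

$$\beta\widehat V_0(y,\theta)\le\beta\widehat v(y_\theta,\theta)+\beta\Delta+s_\theta(y-y_\theta),\tag{5.1}$$

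with strict inequality for $y\ne y_\theta$. By (P1), for $(x,\theta)\in X$ and $0\le y\le x'$,

$$u_0(x'-y)\le u_0(x-y_\theta)+s_\theta(x'-x)-s_\theta(y-y_\theta).$$

Add this to (5.1), maximize over $y$ and use (P2). We obtain $\Delta\le\beta\Delta$, so $\Delta\le0$.

On the other hand, $y_\theta$ is feasible at every $(x,\theta)\in X$. Hence $\min_X(V_0-v)\ge\beta\min_X(V_0-v)$, and $V_0\ge v$ on $X$. It follows that $V_0=v$ on $X$ and $\Delta=0$. By (5.1), $y_\theta$ is the unique maximizer of $\beta\widehat V_0(y,\theta)-s_\theta y$.

For small $d>0$, let

$$Y=\{(x',\theta):\ |x'-x|\le d\text{ for some }(x,\theta)\in X\}.$$

By (P1), at each $(x',\theta)\in Y$ the point $y_\theta$ also maximizes $u_0(x'-y)+s_\theta y$. So $y_\theta$ is the unique optimal investment throughout $Y$. For small $d$, the corresponding consumption lies in the interval $J_i$ of the plan. The sets $Y_1,\dots,Y_n$ belonging to the $n$ plans are therefore disjoint.

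By Lemma A.1, we can replace $u_0$ by an admissible analytic utility, and $\nu$ by any law close enough to it in the stated sense, while changing the policy on $\bigcup_iY_i$ as little as we wish. From a state in $Y_i$, the next state then lies within $d$ of the state set of the $i$-th plan, and hence in $Y_i$. The chain is Feller, so each compact invariant set $Y_i$ carries an ergodic distribution. ∎

*Proof of Theorem 5.1.* Let $n=\lceil M\rceil$. By Theorem 4.1(b), it suffices to obtain $N\ge n$. Since $n-1<M$, we can choose

$$0<\tau_1<\dots<\tau_n<\pi<1\qquad\text{with}\qquad M(\tau_{i+1}-\tau_i)>1.$$

Let $\nu$ put mass $1-\pi$ at $1$ and mass $\pi$ at $1+\varepsilon$. Consider the plans $y_i=y^*(A(1+\varepsilon\tau_i))$.

The $i$-th plan has the two consumption levels $C(A,y_i)$ and $C(A(1+\varepsilon),y_i)$. They are positive for small $\varepsilon$. Since $\partial_yC(A,y^*(A))=r$, a first-order expansion gives

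$$C(A,y_{i+1})-C(A(1+\varepsilon),y_i)=\varepsilon A\,y^*(A)^\omega\big[M(\tau_{i+1}-\tau_i)-1\big]+O(\varepsilon^2).$$

For small $\varepsilon$, the consumption levels of the plans are thus interior to disjoint intervals $J_1,\dots,J_n$, ordered from left to right. On $J_i$ let $u_i$ be linear with slope

$$s_i=\frac1{\gamma\varepsilon Ay_i^\omega}\,\ln\frac{\pi(1-\tau_i)}{(1-\pi)\tau_i}.\tag{5.2}$$

These slopes are positive and decrease in $i$.

Property (P2) holds with $v(x)=s_ix+\text{constant}$, since $\beta<1$ allows us to solve for the constant. The worst-case odds of the high shock are then

$$\frac{\pi}{1-\pi}\,e^{-\gamma s_i\varepsilon Ay_i^\omega}=\frac{\tau_i}{1-\tau_i}.$$

The worst-case mean shock is therefore $1+\varepsilon\tau_i$, and (P3) is the equation that defines $y_i$. Lemma 5.2 applies, both to $\nu$ and to a slight smoothing of $\nu$. ∎

## 6. Arbitrarily Many Ergodic Distributions under Regime Switching

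We now show that the conclusions of Theorem 4.1(a) and (c) fail without either of the two hypotheses on the regimes.

**Theorem 6.1.** *Fix $\beta,\gamma,\delta$, a number $\omega\in(0,1)$ and $\eta_0>0$. For each of the following descriptions there is an economy with four regimes and a constant shock in which $N$ is unbounded as $u$ ranges over the admissible utilities.*

(a) *$A\equiv1$, $|\omega(\theta)-\omega|<\eta_0$ for all $\theta$, and every entry of $p$ is positive.*

(b) *Provided that $\beta(1+\omega)\ge1$: $\omega(\theta)=\omega$ and $|A(\theta)-1|<\eta_0$ for all $\theta$, and $p$ is irreducible and aperiodic.*

*For each $n$, the utility giving $N\ge n$ can be chosen real analytic on $(0,\infty)$. It still gives $N\ge n$ for all shocks taking values close enough to the constant.*

We first give a criterion. Let $\nu$ be concentrated at $z$. Suppose that a plan $(y_\theta)$ has a constant consumption $\bar c>0$, that is,

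$$f(\theta,y_\theta,z)=\bar c+y_{\theta'}\qquad\text{whenever }p_{\theta\theta'}>0.\tag{6.1}$$

Define

$$g_\theta=\beta f'(\theta,y_\theta,z),\qquad h_\theta=\frac\beta{g_\theta}-1,\qquad q_{\theta\theta'}(v)=\frac{p_{\theta\theta'}e^{-\gamma v_{\theta'}}}{\sum_jp_{\theta j}e^{-\gamma v_j}}\quad(v\in\mathbb R^{\mathcal S}).$$

Let $\Gamma(v)$ be the spectral radius of the irreducible matrix $(g_\theta q_{\theta\theta'}(v))$. Let $s$ be its positive right eigenvector at $v=0$, and set

$$\mathcal K=\{U\in\mathbb R^{\mathcal S}:\ U_{\theta'}-U_\theta<s_\theta(h_{\theta'}-h_\theta)\text{ for all }\theta\ne\theta'\}.$$

This open convex set is defined by strict versions of Afriat's inequalities [1].

**Lemma 6.2.** *Assume that*

(i) *$\Gamma(0)=1$ and $h_\theta<0$ for all $\theta$;*

(ii) *there are vectors $w^+,w^-$ with $(I-\beta p)w^\pm\in\mathcal K$ and $\nabla\Gamma(0)\cdot w^-<0<\nabla\Gamma(0)\cdot w^+$.*

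*Then, for every $n$, there are $n$ plans satisfying the hypotheses of Lemma 5.2.*

*Proof.* For small $\varepsilon>0$, define a plan by

$$f(\theta,y_\theta(\varepsilon),z)=f(\theta,y_\theta,z)-\varepsilon.$$

By (6.1), its states are $(\bar c+y_\theta-\varepsilon,\theta)$, one for each regime. Its consumption levels are

$$c_\theta(\varepsilon)=\bar c+\varepsilon h_\theta+O(\varepsilon^2).$$

Let $\Gamma(\varepsilon,v)$ and $s(\varepsilon,v)$ be the Perron root and vector for this plan, normalized so that $s(0,0)=s$. They are smooth, because the Perron root is simple. For fixed $\sigma$, uniformly for $w$ in the segment $W=[w^-,w^+]$,

$$\Gamma(\varepsilon,\sigma\varepsilon w)=1+\varepsilon\big(\partial_\varepsilon\Gamma(0,0)+\sigma\nabla\Gamma(0)\cdot w\big)+O(\varepsilon^2).$$

By (ii), there is $\sigma_0>0$ such that the bracket has opposite signs at $w^+$ and $w^-$ whenever $\sigma\ge\sigma_0$. Fix such a $\sigma$. For every small $\varepsilon$, the intermediate value theorem gives $w\in W$ such that $v=\sigma\varepsilon w$ satisfies $\Gamma(\varepsilon,v)=1$.

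Put $\tilde s=\sigma s(\varepsilon,v)$ and

$$U_\theta=v_\theta+\frac\beta\gamma\ln\sum_{\theta'}p_{\theta\theta'}e^{-\gamma v_{\theta'}}=\sigma\varepsilon\,((I-\beta p)w)_\theta+O(\varepsilon^2).$$

The set $(I-\beta p)W$ is a compact subset of $\mathcal K$. Hence, for small $\varepsilon$,

$$U_{\theta'}<U_\theta+\tilde s_\theta\big(c_{\theta'}(\varepsilon)-c_\theta(\varepsilon)\big),\qquad\theta\ne\theta'.$$

It follows that

$$\tilde u(a)=\min_\theta\{U_\theta+\tilde s_\theta(a-c_\theta(\varepsilon))\}$$

takes the value $U_\theta$ at $c_\theta(\varepsilon)$ and has slope $\tilde s_\theta$ nearby. This gives (P1). Property (P2) holds by the definition of $U$, and (P3) holds because $\Gamma(\varepsilon,v)=1$. Thus $\tilde u$ supports the plan on any compact subinterval of $(0,\infty)$ whose interior contains the consumption levels.

Finally, choose $R$ larger than both $\max|h_\theta|/\min|h_\theta|$ and $\max s_\theta/\min s_\theta$. Apply the construction with

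$$(\sigma_i,\varepsilon_i)=(\sigma_0R^{n-i},\,\varepsilon R^{-i}),\qquad i=1,\dots,n.$$

Let $\varepsilon$ be small. Since every $h_\theta$ is negative, all consumption levels of plan $i+1$ exceed all those of plan $i$. Also, all slopes for plan $i+1$ are smaller than all slopes for plan $i$. ∎

*Proof of Theorem 6.1.* Let $\mathcal S=\{0,1,2,3\}$ and

$$p_{00}=1-\pi,\qquad p_{01}=\pi,\qquad p_{12}=p_{23}=p_{30}=1,$$

with $\pi\in(0,1)$ to be chosen. This matrix is irreducible and aperiodic.

**Step 1: a pattern of returns that satisfies the criterion.** Fix $\lambda\in(0,1)$ with $\lambda\ne\beta$ and $\lambda+\beta\ge1$. Let $\tau$ range over a small closed interval centred at $\beta$. Set $P(t)=(t-\lambda)(t-\tau)$ and

$$\alpha_0=-P(1)/5,\qquad\alpha_1=\alpha_0+\lambda\tau,\qquad\alpha_2=\alpha_0-\lambda-\tau,\qquad\alpha_3=\alpha_0+1.$$

Then $0<P(1)<1$ and $\sum_{j=1}^3(\alpha_j-\alpha_0)t^{j-1}=P(t)$.

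Suppose that, for small $\eta>0$, we have a technology and a plan satisfying (6.1), with

$$g_j=1+\eta\alpha_j+O(\eta^2).\tag{6.2}$$

Suppose also that $g_j$ is continuous in $\tau$ and that the error is uniform in $\tau$. We claim that, for every small $\eta$, Lemma 6.2 applies for suitable $\tau$ and $\pi$.

Put $s_0=1$, $s_3=g_3$, $s_2=g_2g_3$ and $s_1=g_1g_2g_3$. The coefficients of $\eta$ in $s_3$, $s_1$ and $s_2$ are, respectively,

$$1-\tfrac15P(1),\qquad\tfrac25P(1),\qquad1-\lambda-\tau-\tfrac25P(1).$$

The last of these is negative for $\tau$ near $\beta$. Also $\alpha_3>\alpha_1>\alpha_0>\alpha_2$. For small $\eta$ we therefore have

$$s_3>s_1>s_0>s_2,\qquad h_3<h_1<h_0<h_2<0.\tag{6.3}$$

Choose $\pi=(1/g_0-1)/(s_1-1)$, which tends to $1/2$ as $\eta\to0$. Then $s$ is a positive eigenvector of $(g_\theta p_{\theta\theta'})$ with eigenvalue one. This proves (i).

Define $U$ by $U_0=0$ and the following rule. When the points $(h_j,U_j)$ are listed in the order (6.3), the chord joining two consecutive points has slope equal to the mean of their two values of $s$. The resulting polygon is concave, and the line of slope $s_j$ through $(h_j,U_j)$ passes strictly above the other points. Thus $U\in\mathcal K$.

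All chord slopes equal $1+O(\eta)$, so $U_j=-\beta\eta(\alpha_j-\alpha_0)+O(\eta^2)$. Hence

$$D(U):=\sum_{j=1}^3\beta^{j-1}(U_j-U_0)=-\beta\eta P(\beta)+O(\eta^2).$$

Now $P(\beta)=(\beta-\lambda)(\beta-\tau)$ changes sign at $\tau=\beta$. For small $\eta$ we can therefore choose $\tau$ so that $D(U)=0$. Since $\mathcal K$ is open, the linear form $D$ then takes both signs on $\mathcal K$. The matrix $I-\beta p$ is invertible, and direct substitution gives

$$D((I-\beta p)w)=\big(1+\beta\pi(1+\beta+\beta^2)\big)(w_1-w_0).$$

So $w_1-w_0$ takes both signs on $(I-\beta p)^{-1}\mathcal K$.

The root $\Gamma(v)$ depends on $v$ only through $q=q_{01}(v)$, and it solves

$$1=\frac{g_0(1-q)}{\Gamma}+\frac{g_0\,q\,s_1}{\Gamma^4}.$$

Since $s_1>1$, we have $d\Gamma/dq>0$ at $q=\pi$. Moreover,

$$\nabla q_{01}(0)\cdot w=-\gamma\pi(1-\pi)(w_1-w_0).$$

Hence $\nabla\Gamma(0)\cdot w$ is a non-zero multiple of $w_1-w_0$. This proves (ii), and the claim follows.

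**Step 2: part (a).** Take any $\lambda$ allowed in Step 1, and set

$$A\equiv1,\qquad z=\frac{r+\delta}{\omega},\qquad\omega(j)=\omega+\frac{\eta\alpha_j}{\beta z},\qquad y_j=1.$$

Then (6.1) holds with $\bar c=z-\delta>0$, and $g_j=1+\eta\alpha_j$. Fix a small $\eta$, and choose $\tau$ and $\pi$ as in Step 1.

It remains to make the transition matrix positive. The plan $y\equiv1$ satisfies (6.1) for every transition matrix and every nearby value of $z$. The root $\Gamma(0)$ is continuous in $(p,z)$ and strictly increasing in $z$. So, for a positive stochastic matrix close to $p$, a small change in $z$ restores $\Gamma(0)=1$. The other hypotheses of Lemma 6.2 are strict inequalities between quantities that are continuous in $(p,z)$, and they persist. Lemmas 6.2 and 5.2 now give (a).

**Step 3: part (b).** Let $z=1$, $\chi=1-\beta(1-\omega)(1-\delta)$ and $\lambda=\beta\omega/\chi$. Since $\omega<\chi\le1$, we have $\beta\omega\le\lambda<\beta$. The assumption $\beta(1+\omega)\ge1$ then gives $\lambda+\beta\ge1$.

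Write $\bar y=y^*(1)$ and $\bar c=C(1,\bar y)>0$. Put $y_j=\bar y(1+\eta\kappa_j)$, where

$$\kappa_0=\kappa_1=-\frac{\alpha_0}{\chi(1-\lambda)},\qquad\kappa_2=\kappa_0+\frac\tau\chi,\qquad\kappa_3=\kappa_0-\frac1\chi.$$

With indices taken modulo $4$, define

$$A(j)=\frac{\bar c+y_{j+1}-(1-\delta)y_j}{y_j^\omega}.$$

Then $A(j)\to1$ as $\eta\to0$. Condition (6.1) holds because $y_0=y_1$. Using $\beta\omega(\bar c+\bar y)/\bar y=\chi$, we find

$$g_j=\beta\omega\,\frac{\bar c+y_{j+1}}{y_j}+\beta(1-\omega)(1-\delta)=1+\eta\chi(\lambda\kappa_{j+1}-\kappa_j)+O(\eta^2).$$

By the choice of the $\kappa_j$, we have $\chi(\lambda\kappa_{j+1}-\kappa_j)=\alpha_j$ for all four indices. Thus (6.2) holds, and Step 1 together with Lemmas 6.2 and 5.2 gives (b).

In both parts, the last assertion of the theorem is contained in Lemma 5.2. ∎

## 7. Numerical Example

### 7.1. Two long-run outcomes

Take one regime, with $\beta=0.9$, $\gamma=1$, $\delta=1/9$, $\omega=3/4$ and $A=8/27$. Then $M=3/2$, so there are at most two ergodic distributions. Let the shock equal $1.1$ with probability $0.95$, and $1$ otherwise. The construction of Section 5 with $\tau_1=0.1$ and $\tau_2=0.9$ gives the following values, rounded where necessary.

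| Plan | Investment | Consumption levels | Slope (5.2) | Worst-case probability of the high shock |
|---|---|---|---|---|
| 1 | $1.01^4=1.0406$ | $0.1897,\ 0.2202$ | $168.43$ | $0.1$ |
| 2 | $1.09^4=1.4116$ | $0.2269,\ 0.2652$ | $19.47$ | $0.9$ |

The two consumption ranges are disjoint. Let $u_0$ have the first slope up to $0.2235$ and the second slope beyond it. Every admissible utility close enough to $u_0$, uniformly on a large bounded interval, gives exactly two ergodic distributions.

### 7.2. Interpretation

The two long-run capital stocks differ by about 36 per cent, although the technology is concave and the agents are identical. The poor agent has high marginal utility, so the low shock is costly and dominates the worst-case measure. This pessimism keeps investment low. The rich agent uses almost the true probabilities.

For comparison, the experiment in [9] has $\beta=0.9$, $\delta=1$ and exponents $0.3$, $0.5$ and $0.9$. These give $M=3/70$, $1/10$ and $9/10$. Each regime on its own therefore has a unique stationary distribution, for every admissible utility and shock law. With the lognormal shocks used there, uniqueness under switching follows from Lemma 3.2(iii). Theorem 6.1(a) shows that, for bounded shocks, uniqueness in each regime separately does not in general give any bound for the switching economy.

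## 8. Conclusion

In the risk sensitive Cobb–Douglas model with one regime, the ratio of net capital income to wages determines exactly how many ergodic distributions are possible. The same ratio decides uniqueness when the regimes share an exponent and all transitions are possible. Without these restrictions the number remains finite but admits no bound independent of the utility.

Several questions remain. With a common exponent, positive transition probabilities and $M>1$, we have not found the exact maximum of $N$. For $\delta=1$ it lies between $\lceil M\rceil$ and $2\omega/(1-\omega)$. We do not know whether four regimes, or the condition $\beta(1+\omega)\ge1$, are needed in Theorem 6.1. Our examples also do not address power utility.

## Appendix

**The hypotheses of [9].** Their conditions (U1), (U3) and (U4) are contained in (U). Conditions (F1), (F3), (F4), (F5) and (D3) follow from the form of $f$ and from (D).

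Since $\nu$ has a finite mean, there is $\kappa>0$ with

$$\int f(\theta,y,z)\,\nu(dz)\le(1-\delta/2)y+\kappa,$$

which is (D2). The weight $w(x,\theta)=\ell+x$, with $\ell\ge1$, satisfies (U2) because $u$ is concave. It satisfies (F2) with $\alpha=1+\kappa/\ell$, which is less than $1/\beta$ for large $\ell$. Finally,

$$\int\frac{\nu(dz)}{f'(\theta,y,z)}\le\frac{y^{1-\omega(\theta)}}{A(\theta)\omega(\theta)}\int\frac{\nu(dz)}z\longrightarrow0\qquad(y\to0),$$

which gives (D1).

**Lemma A.1.** *Let $u_0$, $\nu$, $\bar x$ and $Y_1,\dots,Y_n$ be as in the proof of Lemma 5.2. There are admissible utilities $u_\eta$, $\eta>0$, that are real analytic on $(0,\infty)$ and have the following property. Let $\eta\to0$, and let $\nu'\to\nu$ weakly among laws on $(0,z_++1]$ satisfying (D). Then the optimal policy for $(u_\eta,\nu')$ converges to that for $(u_0,\nu)$, uniformly on $\bigcup_iY_i$.*

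*Proof.* With $G$ a standard normal variable, let

$$u_\eta(a)=\mathbb E\,u_0(ae^{\eta G})+\eta\sqrt a.$$

The first term is increasing and concave, and it vanishes at zero. As a function of $\ln a$, it is the Gaussian convolution of a function of at most exponential growth, so it is real analytic. Thus $u_\eta$ is admissible. Since $u_0$ is Lipschitz, $u_\eta\to u_0$ uniformly on $[0,\bar x]$.

Let $T$ be the Bellman operator for $(u_\eta,\nu')$ on $[0,\bar x]\times\mathcal S$. Its fixed point is the restriction of the corresponding value function $V$. The functions

$$z\mapsto e^{-\gamma V_0(f(\theta,y,z),\theta')},\qquad y\in[0,\bar x],$$

are equicontinuous on $[0,z_++1]$ and uniformly bounded away from zero and infinity. Their integrals with respect to $\nu'$ therefore converge uniformly in $y$. Hence $\|TV_0-V_0\|_\infty\to0$, and

$$\|V-V_0\|_\infty\le\frac{\|TV_0-V_0\|_\infty}{1-\beta}\longrightarrow0.$$

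The maximands in (2.1) thus converge uniformly. Any limit of maximizers, along a convergent sequence of states in the compact set $\bigcup_iY_i$, is a maximizer for $(u_0,\nu)$. The latter is unique and locally constant on that set, so the convergence is uniform. ∎

The proof uses only the uniform convergence of the utilities on $[0,\bar x]$. It therefore applies to every admissible utility uniformly close to $u_0$ on that interval.

## References

[1] S. N. Afriat, The construction of utility functions from expenditure data, *Internat. Econom. Rev.* 8 (1967), 67–77.

[2] N. Bäuerle and A. Jaśkiewicz, Stochastic optimal growth model with risk sensitive preferences, *J. Econom. Theory* 173 (2018), 181–200.

[3] R. Beals and T. C. Koopmans, Maximizing stationary utility in a constant technology, *SIAM J. Appl. Math.* 17 (1969), 1001–1015.

[4] M. Boldrin and L. Montrucchio, On the indeterminacy of capital accumulation paths, *J. Econom. Theory* 40 (1986), 26–39.

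[5] W. A. Brock and L. J. Mirman, Optimal economic growth and uncertainty: the discounted case, *J. Econom. Theory* 4 (1972), 479–513.

[6] J. B. Donaldson and R. Mehra, Stochastic growth with correlated production shocks, *J. Econom. Theory* 29 (1983), 282–312.

[7] L. E. Dubins and D. A. Freedman, Invariant probabilities for certain Markov processes, *Ann. Math. Statist.* 37 (1966), 837–848.

[8] S. Foss, V. Shneer, J. P. Thomas and T. Worrall, Stochastic stability of monotone economies in regenerative environments, *J. Econom. Theory* 173 (2018), 334–360.

[9] A. Goswami, N. Rana and T. K. Siu, Regime switching optimal growth model with risk sensitive preferences, arXiv:2110.15025 (2021).

[10] L. P. Hansen and T. J. Sargent, Discounted linear exponential quadratic Gaussian control, *IEEE Trans. Automat. Control* 40 (1995), 968–971.

[11] H. A. Hopenhayn and E. C. Prescott, Stochastic monotonicity and stationary distributions for dynamic economies, *Econometrica* 60 (1992), 1387–1406.

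[12] K. Iwai, Optimal economic growth and stationary ordinal utility: a Fisherian approach, *J. Econom. Theory* 5 (1972), 121–151.

[13] T. Kamihigashi and J. Stachurski, Stationary distributions in monotone Markov models: theory and applications, arXiv:2604.03979 (2026).

[14] Q. Ma, J. Stachurski and B. Wu, Risk sensitivity and stationary equilibrium in incomplete markets, arXiv:2610.30956 (2026).
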